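# Optimal Dynamic Regret for Test-time Representation Alignment without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model can follow a drifting unlabeled stream by matching the mean and covariance of its features to those of the source data. Zhang, Xie, Yao and Sugiyama gave a dynamic regret bound of $O(T^{2/3}V_T^{1/3})$ for this task under convexity, where $V_T$ is the function variation. That rate is optimal for generic convex losses. We show that representation alignment admits a faster one. For parametric models that end in a trainable affine layer, we obtain $\tilde O(T^{1/3}V_T^{2/3}+F_T^{1/2}T^{1/6}V_T^{1/3})$ without convexity, where $F_T=O(T)$ is the total loss of the best model sequence. This result uses an empirical minimization oracle. If the last layer can whiten the features, a closed-form method attains $\tilde O(T^{1/3}V_T^{2/3})$, which is below even the optimal rate for generic strongly convex losses. We also determine the optimal rate for models without such a layer, including its dependence on the batch size. The algorithm needs neither $V_T$ nor $F_T$, and our lower bounds match each guarantee up to logarithmic factors.

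## 1 Introduction

The inputs of a deployed model drift as sensors age and surroundings change. Labels are rarely available after deployment, and the training data may no longer be accessible. *Test-time adaptation* (TTA) responds by updating the model on small unlabeled batches, often through the affine parameters of its normalization layers [14].

Zhang et al. [17] cast continual TTA as online representation alignment. The loss in each round is the squared distance between the first two moments of the current features and those of the source features. Their main theorem bounds the dynamic regret of an ensemble method, Ada-ReAlign, by $O(T^{2/3}V_T^{1/3})$ when this loss is convex. The theorem has two limitations. Convexity already fails for one trainable scale $A$, which produces a loss of the form $(A^2-1)^2$. Moreover, the analysis treats the loss as a generic convex function, and for that class the rate cannot be improved [2].

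In this paper, we use the fact that the alignment loss is the squared norm of an expectation. Its square root can be estimated at the parametric rate, which suggests a faster rate for the loss itself. The obstacle is that the moments can oscillate while the loss stays fixed, so a small $V_T$ does not justify averaging them over time. We prove that a trainable affine output layer removes this obstacle: the drift of the moments is then bounded *linearly* by the drift of the loss. Our contributions are as follows.

- (1) For models with an affine output layer, we improve the exponent of $T$ and remove convexity (Theorem 1).
- (2) For general models, we remove convexity and refine the bound in terms of the batch size $N$ and the optimal loss $F_T$ (Theorem 2).
- (3) We prove matching lower bounds. They also show that convexity together with $F_T=0$ does not allow a better exponent, so a structural condition is needed for (1) (Theorem 3).

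Table 1: Dynamic regret for $1\le V_T\le T$, with the model and batch size fixed and logarithms omitted.

| Setting | Convexity | Regret |
|---|---|---|
| Ada-ReAlign [17]; generic optimum [2, 16] | convex | $T^{2/3}V_T^{1/3}$ |
| Generic optimum [2] | strongly convex | $T^{1/2}V_T^{1/2}$ |
| Affine output layer, Theorem 1(a) | none | $T^{1/3}V_T^{2/3}+F_T^{1/2}T^{1/6}V_T^{1/3}$ |
| Whitening output layer, Theorem 1(b) | none | $T^{1/3}V_T^{2/3}$ |

**Organization.** Section 2 discusses earlier work. Section 3 gives the algorithm and its guarantees, and Section 4 concludes. The proofs are in Appendix A.

## 2 Related Work

**Dynamic Regret under Function Variation.** Besbes et al. [2] established the two generic rates in Table 1 for noisy gradients, and strongly adaptive methods attain them, up to logarithms, without knowing $V_T$ [16]. Refinements through gradient variation [9] do not change the exponent here, because sampling noise keeps that quantity linear in $T$. Wei et al. [15] obtained variance-dependent bounds for experts, and the first term of our Theorem 2(a) has the same shape. Héliou et al. [6] treat generic non-convex losses. Zhou et al. [18] relate the dynamic regret of TTA to recovery time and the quality of a proxy loss.

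**Fast Rates under Other Measures of Drift.** The exponents $(1/3,2/3)$ are known when the budget is placed on the object being estimated, such as a signal [1] or the minimizers of smooth, strongly convex losses [7]. Recent work on flow matching also places its budget on the target distributions [12]. We obtain these exponents for the function variation used in [17], and for losses that may have many minimizers.

**Techniques We Build On.** The pool of base learners with geometric windows follows [17]. Our meta learner is a variant of Lepski's method [10], which was adapted to drifting data in [7, 11] and to model selection in [5]. The last of these already gives an oracle inequality on the square-root scale for regression. We also use the whitening map of CORAL [13], unbiased cross products as in kernel two-sample tests [4], and the random-sign mixture argument from minimax testing [8]. What is new is the comparison in Lemma 1 and the minimax rates for the alignment loss.

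## 3 Algorithm and Theory

We first set up the problem, then describe how the loss is estimated and how models are selected, and finally state the guarantees.

### 3.1 Problem Formulation

Let $\Phi$ be a class of representations $\phi:\mathcal X\to\mathbb R^d$, and let $(\mu_0,\Sigma_0)$ be the source mean and covariance. Unknown distributions $\mathcal D_1,\dots,\mathcal D_T$, with $T\ge2$, are fixed in advance. In round $t$ the learner receives $N$ fresh independent samples from $\mathcal D_t$ and then outputs $\phi_t\in\Phi$. Write $\mu_t(\phi)$ and $\Sigma_t(\phi)$ for the mean and covariance of $\phi(\mathbf x)$ under $\mathcal D_t$. As in [17], the loss is

$$L_t(\phi)=\|\mu_t(\phi)-\mu_0\|_2^2+\lambda\|\Sigma_t(\phi)-\Sigma_0\|_F^2,\qquad\lambda>0 .$$

With $L_t^*=\inf_\Phi L_t$, define

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(L_t(\phi_t)-L_t^*\big),\qquad V_T=\sum_{t=2}^T\sup_\Phi|L_t-L_{t-1}|,\qquad F_T=\sum_{t=1}^TL_t^* .$$

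**Assumption 1 (Boundedness).** We have $\|\phi(\mathbf x)\|_2\le1$ for all $\phi$ and $\mathbf x$, as well as $\|\mu_0\|_2\le1$ and $\|\Sigma_0\|_F\le1$.

This assumption holds throughout. The upper bounds also take $N\ge8$; the main experiments of [17] use $N=10$.

Let $H$ be the logarithm of the size of a smallest subset of $\Phi$ that is a $1/(NT)$-net in the supremum norm. For a model that is Lipschitz in $p$ bounded parameters, $H=O(p\log(NT))$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\lambda$. All selections are taken to be measurable.

### 3.2 Estimating the Root of the Alignment Loss

We have $L_t=\|m_t\|^2$ for the *moment gap*

$$m_t(\phi)=\big(\mu_t(\phi)-\mu_0,\ \sqrt\lambda\,(\Sigma_t(\phi)-\Sigma_0)\big).$$

A pair $z=(\mathbf x,\mathbf x')$ of independent samples gives the unbiased estimate

$$h(\phi;z)=\Big(\tfrac12(\phi(\mathbf x)+\phi(\mathbf x'))-\mu_0,\ \sqrt\lambda\big(\tfrac12(\phi(\mathbf x)-\phi(\mathbf x'))^{\otimes2}-\Sigma_0\big)\Big).$$

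Its norm is at most $B=\sqrt{4+9\lambda}$. Split each batch into four groups of $n=\lfloor N/8\rfloor$ disjoint pairs, and let $Z_t^1(\phi),\dots,Z_t^4(\phi)$ be the group averages of $h$. Groups 1 and 2 are used for training, and groups 3 and 4 for validation. Put $\nu=B^2/n$.

Let $\mathcal W_t=\{1,2,4,\dots\}\cap[1,t]$. For $w\in\mathcal W_t$ we use one of two validation scores:

$$\text{pooled:}\qquad\hat\rho_{t,w}(\phi)=\Big\|\frac1w\sum_{s=t-w+1}^tZ_s^3(\phi)\Big\|,\tag{1}$$

$$\text{cross:}\qquad\hat\rho_{t,w}(\phi)=\Big[\nu+\frac1w\sum_{s=t-w+1}^t\langle Z_s^3(\phi),Z_s^4(\phi)\rangle\Big]_+^{1/2}.\tag{2}$$

The training scores are defined in the same way from $Z^1$ and $Z^2$. The cross score averages losses, so $V_T$ always controls its bias. The pooled score is more accurate, but it averages moments. The next assumption makes this safe.

**Assumption 2 (Affine output layer).** We have $\Phi=\{A\psi+b:\psi\in\Psi,\ (A,b)\in\mathcal G\}$, where the backbone class $\Psi$ is arbitrary and $\|A\|_{\rm op}\le R$ on $\mathcal G$. For some $r\in(0,1]$, the set $\mathcal G$ contains every $(A,b)$ with $A\in\mathcal M$, $\|A-I\|_{\rm op}\le r$ and $\|b\|_2\le r$. One of the following holds:

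- *Linear layer:* $\mathcal M$ consists of all $d\times d$ matrices, and $\chi:=\|\Sigma_0\|_{\rm op}/\sqrt d>0$.
- *Channel-wise scale and shift:* $\mathcal M$ consists of the diagonal matrices, and $\chi:=\frac12\min_{i,j}|(\Sigma_0)_{ij}|>0$.

This is a condition on the architecture and the source sketch. It does not restrict the stream.

**Lemma 1 (Loss drift controls moment drift).** *Under Assumption 2, the moment gaps $m,m'$ and losses $L,L'$ of any two distributions satisfy*

$$\sup_\Phi\|m-m'\|\le\kappa\sup_\Phi|L-L'|,\qquad\kappa=\frac R{2r}+\frac{80R^3}{r^4\chi\sqrt\lambda}.$$

The reason is that the loss is a polynomial in $(A,b)$, and some of its coefficients are linear in the backbone moments. Finite differences recover these coefficients.

### 3.3 Adaptive Alignment by Elimination

**Base Learner.** A base learner is any rule that maps the training groups seen so far to an element of $\Phi$. We consider three families, each with one member for every $w\in\mathcal W_t$.

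An *empirical minimizer* returns a model whose training score on window $w$ is within $\epsilon_w$ of the infimum, where $\epsilon_w$ is defined in (3).

A *whitening learner* requires the following condition.

**Assumption 3 (Whitening).** Assumption 2 holds. For a known $\psi_0\in\Psi$ and a known $\sigma>0$, we have $\|\psi_0(\mathbf x)\|_2\le\tau$ and $\Sigma_t(\psi_0)\succeq\sigma I$ for all $t$. The set $\mathcal G$ contains every $(A,b)$ with $\|A\|_{\rm op}^2\le\|\Sigma_0\|_{\rm op}/\sigma$ and $\|b-\mu_0\|_2\le\tau\|A\|_{\rm op}$.

This learner writes the window average of $Z_s^1(\psi_0)$ as $(\hat u-\mu_0,\sqrt\lambda(\hat C-\Sigma_0))$. It raises the eigenvalues of $\hat C$ that are below $\sigma$ to $\sigma$, obtaining $\tilde C$, and returns $\Sigma_0^{1/2}\tilde C^{-1/2}(\psi_0-\hat u)+\mu_0$.

A *gradient learner* is meant for the convex setting of [17], which we formalize as follows.

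**Assumption 4 (Convexity).** We have $\Phi=\{\phi_\theta:\theta\in\Theta\}$ for a compact convex Euclidean set $\Theta$ of diameter $D$. Each $L_t(\phi_\theta)$ is convex in $\theta$. Each function $\theta\mapsto\langle h(\phi_\theta;z),h(\phi_\theta;z')\rangle$ is differentiable with gradient norm at most $G$.

This learner matches the pairs of groups 1 and 2 within each round of its window, which gives $nw$ such functions. It makes one pass of projected gradient descent over them, from a fixed point and with step size $D/(G\sqrt{nw})$, and returns the average iterate.

**Meta Learner.** Suppose the pool has at most $K$ base learners. For a confidence level $\delta\in(0,1)$, set

$$\Lambda=\log(4KT^2/\delta),\qquad\epsilon_w=8\sqrt{\nu\Lambda/w}.\tag{3}$$

The meta learner tests the candidates on longer and longer windows. A long window may be outdated, but it can only choose among models that all shorter windows have accepted.

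> **Algorithm 1** Alignment by Elimination
>
> For $t=1,\dots,T$:
> 1. Receive the batch and split it into four groups.
> 2. Let $\mathcal C_t$ be the set of outputs of the base learners, and set $\mathcal A=\mathcal C_t$.
> 3. For $w\in\mathcal W_t$ in increasing order, replace $\mathcal A$ by $\{\phi\in\mathcal A:\hat\rho_{t,w}(\phi)\le\min_{\mathcal A}\hat\rho_{t,w}+4\epsilon_w\}$.
> 4. Output any $\phi_t\in\mathcal A$.

**Remark 1 (Computation).** The algorithm stores past batches, and the meta learner uses only forward passes. Empirical minimizers need a global optimization oracle, whereas the other two families run in polynomial time. With whitening learners and the pooled score, prefix sums of the moments of $\psi_0$ suffice. A round then takes $N$ forward passes and $O(Nd^2+d^3\log^2T)$ further operations.

### 3.4 Theoretical Analysis

Each upper bound below holds with probability at least $1-\delta$, provided the pool contains the named family. Other base learners may be added and affect the bound only through $\log K$. Taking $\delta=1/(NT)$ gives the bounds in expectation.

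**Theorem 1 (Fast rate).** *Run Algorithm 1 with the pooled score, and define*

$$\mathcal E(\alpha)=\min\Big\{T,\ \alpha T,\ (\alpha\kappa V_T)^{2/3}T^{1/3}+\alpha\log T\Big\}.\tag{4}$$

*(a) Under Assumption 2, with empirical minimizers and $\alpha=(H+\Lambda)/N$,*

$$\mathrm{Reg}_T\lesssim\mathcal E(\alpha)+\sqrt{F_T\,\mathcal E(\alpha)}.$$

*(b) Under Assumption 3, we have $F_T=0$, and with whitening learners*

$$\mathrm{Reg}_T\lesssim R^4\,\mathcal E(\Lambda/N).$$

For a fixed model and batch size and $V_T\ge1$, the ratio of the bound in (a) to the bound of [17] is $\tilde O\big((V_T/T)^{1/3}+(F_T/T)^{1/2}\big)$. This ratio is always $\tilde O(1)$, and it decays polynomially when the drift and the residual mismatch are polynomially sublinear. Part (b) does not depend on the complexity of the backbone.

The next theorem makes no assumption on the output layer.

**Theorem 2 (General models).** *Run Algorithm 1 with the cross score. Let $F_T'=F_T+T/N$ and*

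$$\mathcal R(\alpha)=\min\Big\{T,\ \alpha T+\sqrt{\alpha TF_T},\ (\alpha F_T'TV_T)^{1/3}+\sqrt{\alpha TV_T}+\sqrt{\alpha F_T'\log T}+\alpha\log T\Big\}.\tag{5}$$

*(a) With empirical minimizers, $\mathrm{Reg}_T\lesssim\mathcal R\big((H+\Lambda)/N\big)$.*

*(b) Under Assumption 4, with gradient learners and $\alpha'=(1+GD)^2\Lambda/N$,*

$$\mathrm{Reg}_T\lesssim(\alpha'T^2V_T)^{1/3}+\sqrt{\alpha'T\log T}.$$

Part (b) is the known convex rate. We include it to show that the same algorithm retains the dimension-free guarantee of [17], up to logarithms. Its main term decreases as $N^{-1/3}$. When $F_T=0$, part (a) improves this to $\tilde O((T/N)^{2/3}V_T^{1/3})$ for a fixed model and $1\le V_T\le T/N$.

**Theorem 3 (Lower bounds).** *Fix integers $p,N\ge1$ and budgets $V>0$ and $F\in[0,T]$. Let $\underline{\mathcal E}$ and $\underline{\mathcal R}$ be (4) and (5) with $(V_T,F_T,\kappa,\log T)$ replaced by $(V,F,1,1)$. For each case below there are a class $\Phi$ and a source sketch, with $d=1$ and $H\lesssim p\log(NT)$, such that every randomized algorithm with outputs in $\Phi$ obeys the stated bound on some stream with $V_T\le V$ and $F_T\le F$.*

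*(a) Assumption 2 holds with $\kappa\lesssim1$, and $\mathbb E\,\mathrm{Reg}_T\gtrsim\underline{\mathcal E}(p/N)+\sqrt{F\,\underline{\mathcal E}(p/N)}$.*

*(b) Assumption 3 holds with $\kappa,R\lesssim1$, and $\mathbb E\,\mathrm{Reg}_T\gtrsim\underline{\mathcal E}(1/N)$.*

*(c) Assumption 4 holds with $GD\lesssim\sqrt p$, and $\mathbb E\,\mathrm{Reg}_T\gtrsim\underline{\mathcal R}(p/N)$.*

Thus the joint dependence on $T$, $V_T$, $F_T$, $N$ and the model size is optimal up to logarithms. Taking $F=0$ in (c) shows that the rate $T^{2/3}V_T^{1/3}$ persists without an output layer, even when the loss is convex and exact alignment is possible.

**Remark 2 (Batch Size).** Theorem 2 needs some condition on $N$. For $N=1$, Appendix A.3 gives a convex problem with $V_T=F_T=0$ on which every algorithm has linear worst-case regret. Our upper bounds do not cover $2\le N\le7$.

## 4 Conclusion

We determined the minimax dynamic regret of test-time representation alignment up to logarithmic factors, without assuming convexity. When exact alignment is possible, a trainable affine output layer changes the rate from $T^{2/3}V_T^{1/3}$ to $T^{1/3}V_T^{2/3}$. Like the theorem of [17], these results concern the alignment loss and not the classification error, and we have not evaluated the algorithm empirically. The constant $\kappa$ may be large, and we do not claim that its form is optimal. It also remains open whether convexity allows $H$ to be removed from Theorem 2(a).

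## References

[1] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[2] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[5] E. Han, C. Huang, and K. Wang. Model assessment and selection under temporal distribution shift. arXiv:2402.08672, 2024.

[6] A. Héliou, M. Martin, P. Mertikopoulos, and T. Rahier. Online non-convex optimization with imperfect feedback. *NeurIPS*, 2020.

[7] C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.

[8] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

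[9] A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: Competing with dynamic comparators. *AISTATS*, 2015.

[10] O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1991.

[11] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

[12] A. Srikanth and V. Aggarwal. Minimax-optimal predictive flow matching under distribution drift. arXiv:2610.28898, 2026.

[13] B. Sun, J. Feng, and K. Saenko. Return of frustratingly easy domain adaptation. *AAAI*, 2016.

[14] D. Wang, E. Shelhamer, S. Liu, B. Olshausen, and T. Darrell. Tent: Fully test-time adaptation by entropy minimization. *ICLR*, 2021.

[15] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *NeurIPS*, 2016.

[16] L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.

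[17] Z.-Y. Zhang, Z. Xie, H. Yao, and M. Sugiyama. Test-time adaptation in non-stationary environments via adaptive representation alignment. *NeurIPS*, 2024.

[18] Z. Zhou, M. Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo, and Y.-F. Li. On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057, 2026.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Theoretical Analysis

We use the standard inequalities of Hoeffding, Azuma, McDiarmid and Pinsker, and the variational formula for relative entropy [3].

### A.1 Proof of Lemma 1

*Proof.* Let $v=\sup_\Phi|L-L'|$, and note that $R\ge1\ge r$. Fix $\psi\in\Psi$. Let $(u,C)$ and $(u',C')$ be its mean and covariance under the two distributions, and put $\Delta=C-C'$. Then

$$P(A,b):=(L-L')(A\psi+b)=\|Au+b-\mu_0\|_2^2-\|Au'+b-\mu_0\|_2^2+Q(A),$$

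where $Q=\lambda(Q_4-2Q_2)$ and

$$Q_4(A)=\|ACA^\top\|_F^2-\|AC'A^\top\|_F^2,\qquad Q_2(A)=\langle A\Delta A^\top,\Sigma_0\rangle .$$

*Means.* We have $P(I,b)-P(I,-b)=4\langle u-u',b\rangle$. Maximizing over $\|b\|_2\le r$ gives $\|u-u'\|_2\le v/(2r)$.

For $(A,b)\in\mathcal G$, both norms in the formula for $P$ are at most $2$ by Assumption 1. Their squares therefore differ by at most $4R\|u-u'\|_2$. It follows that $|Q(A)|\le v+2Rv/r\le3Rv/r$.

*Isolating $Q_2$.* Let $A\in\mathcal M$ satisfy $\|A-I\|_{\rm op}\le r/2$, and put $k=1+r/3$. Then $\|kA-I\|_{\rm op}\le r$. Since $Q_4$ and $Q_2$ are homogeneous of degrees four and two,

$$Q(kA)-k^4Q(A)=2\lambda(k^4-k^2)Q_2(A).$$

Using $k^4-k^2\ge2r/3$ and $1+k^4\le4.2$, we get $\lambda|Q_2(A)|\le10Rv/r^2$.

Because $Q_2$ is a quadratic form, $2Q_2(E)=Q_2(I+E)+Q_2(I-E)-2Q_2(I)$. Apply this for $\|E\|_{\rm op}\le r/2$ and rescale to obtain

$$\lambda|Q_2(E)|\le80Rv/r^4\qquad\text{for all }E\in\mathcal M\text{ with }\|E\|_{\rm op}\le1.\tag{6}$$

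*Covariances.* We claim that some such $E$ has $|Q_2(E)|\ge\chi\|\Delta\|_F$.

For a linear layer, take $E=ef^\top$, where $e$ and $f$ are unit eigenvectors of $\Sigma_0$ and $\Delta$ for eigenvalues of largest modulus. Then $|Q_2(E)|=\|\Sigma_0\|_{\rm op}\|\Delta\|_{\rm op}\ge\chi\|\Delta\|_F$.

For a diagonal layer, let $M$ be the entrywise product of $\Delta$ and $\Sigma_0$, so that $Q_2(\mathrm{diag}\,\gamma)=\gamma^\top M\gamma$. Let the $\gamma_i$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. The distinct monomials $\gamma_i\gamma_j$, $i\le j$, are uncorrelated. Hence

$$\mathbb E(\gamma^\top M\gamma)^2\ge\mathrm{Var}(\gamma^\top M\gamma)=\tfrac14\sum_iM_{ii}^2+\sum_{i<j}M_{ij}^2\ge\tfrac14\|M\|_F^2\ge\chi^2\|\Delta\|_F^2,$$

and some realization proves the claim.

By (6), $\|\Delta\|_F\le80Rv/(r^4\lambda\chi)$. Finally, for every $(A,b)\in\mathcal G$,

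$$\|(m-m')(A\psi+b)\|\le R\|u-u'\|_2+\sqrt\lambda R^2\|\Delta\|_F\le\kappa v.\qquad\square$$

### A.2 Proofs of Theorems 1 and 2

**Notation.** Let $v_{t,w}=\sum_{s=t-w+2}^t\sup_\Phi|L_s-L_{s-1}|$. With averages taken over $s=t-w+1,\dots,t$, define:

| Score | Target $\rho_t$ | Window target $\bar\rho_{t,w}$ | Bias bound $\beta_{t,w}$ |
|---|---|---|---|
| pooled | $\sqrt{L_t}$ | $\lVert\frac1w\sum_sm_s\rVert$ | $\kappa v_{t,w}$ |
| cross | $\sqrt{L_t+\nu}$ | $(\nu+\frac1w\sum_sL_s)^{1/2}$ | $\min\{\sqrt{v_{t,w}},\ v_{t,w}/\rho_t^*\}$ |

Here $\rho_t^*=\inf_\Phi\rho_t$. In both cases,

$$L_t-L_t^*=\rho_t^2-(\rho_t^*)^2,\qquad\sup_\Phi|\bar\rho_{t,w}-\rho_t|\le\beta_{t,w}.\tag{7}$$

For the pooled score, the inequality follows from Lemma 1. For the cross score, it follows from $|\sqrt x-\sqrt y|\le\min\{\sqrt{|x-y|},|x-y|/\sqrt y\}$.

The bound $\beta_{t,w}$ is nondecreasing in $w$, and $\beta_{t,1}=0$. For $a>0$ let

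$$e_t(a)=\min_{w\in\mathcal W_t}\max\{\sqrt{a/w},\beta_{t,w}\},\qquad w_t(a)=\max\{w\in\mathcal W_t:\beta_{t,w}\le\sqrt{a/w}\}.$$

Every $w\in\mathcal W_t$ larger than $w_t(a)$ has $\beta_{t,w}\ge\beta_{t,2w_t(a)}>\sqrt{a/(2w_t(a))}$. Therefore

$$e_t(a)\le\sqrt{a/w_t(a)}\le\sqrt2\,e_t(a).\tag{8}$$

Moreover, $e_t$ is nondecreasing, $e_t(a)\le\sqrt a$, and $e_t(ca)\le\sqrt c\,e_t(a)$ for $c\ge1$. Put $a_0=64\nu\Lambda\lesssim\Lambda/N$, so that $\epsilon_w=\sqrt{a_0/w}$. The bound $\mathrm{Reg}_T\le B^2T$ always holds.

**Step 1: the meta learner.** We show that with probability at least $1-\delta/2$,

$$\rho_t(\phi_t)\le\min_{\mathcal C_t}\rho_t+12\,e_t(a_0)\qquad\text{for all }t.\tag{9}$$

The candidates are independent of the validation groups. Condition on them, apply Lemma 2 with $x=\Lambda$, and take a union bound over at most $KT^2$ triples $(t,w,\phi)$. With the stated probability, $|\hat\rho_{t,w}-\bar\rho_{t,w}|\le\epsilon_w$ on $\mathcal C_t$ for all $t$ and $w$.

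Let $w^\circ=w_t(a_0)$. For $w\le w^\circ$ we have $\beta_{t,w}\le\epsilon_w$, so $|\hat\rho_{t,w}-\rho_t|\le2\epsilon_w$ on $\mathcal C_t$. A minimizer $\phi^\circ$ of $\rho_t$ over $\mathcal C_t$ thus survives every test up to $w^\circ$. The output also passes the test at $w^\circ$, so

$$\rho_t(\phi_t)\le\hat\rho_{t,w^\circ}(\phi_t)+2\epsilon_{w^\circ}\le\hat\rho_{t,w^\circ}(\phi^\circ)+6\epsilon_{w^\circ}\le\rho_t(\phi^\circ)+8\epsilon_{w^\circ}.$$

Together with (8), this proves (9).

**Step 2: Theorems 1(a) and 2(a).** Let $\alpha=(H+\Lambda)/N$. Apply Lemma 2 with $x=H+\Lambda$ to the training scores of all points of the net and all $(t,w)$. The total failure probability is at most $\delta/2$.

Moving $\phi$ by $1/(NT)$ in supremum norm moves $h$ by at most $(1+4\sqrt\lambda)/(NT)$. The pooled score moves by at most this amount, and the squared cross score by at most $2B$ times this amount. The same holds for the window targets. Each score and target therefore moves by $\lesssim(NT)^{-1/2}\le\sqrt{\alpha/w}$.

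Consequently, the training score differs from $\bar\rho_{t,w}$ by $\lesssim\sqrt{\alpha/w}$ uniformly on $\Phi$. By (7), the empirical minimizer $\phi_{t,w}$ satisfies

$$\rho_t(\phi_{t,w})-\rho_t^*\lesssim\sqrt{\alpha/w}+\beta_{t,w}.$$

Minimizing over $w$ and using (9) gives $\rho_t(\phi_t)-\rho_t^*\lesssim e_t(\alpha)$. Hence

$$\mathrm{Reg}_T\lesssim\sum_t\big(\rho_t^*e_t(\alpha)+e_t(\alpha)^2\big).\tag{10}$$

For the pooled score, $\sum_t(\rho_t^*)^2=F_T$. Theorem 1(a) follows from the Cauchy–Schwarz inequality, Lemma 3(i), and $e_t(\alpha)^2\le\alpha$.

For the cross score, $\sum_t(\rho_t^*)^2=F_T+\nu T\lesssim F_T'$. Lemma 3(ii) gives the third entry of (5). The second entry follows from (10), $e_t(\alpha)^2\le\alpha$ and $T/N\le\alpha T$. This proves Theorem 2(a).

**Step 3: Theorem 1(b).** Let $(u_t,C_t)$ be the mean and covariance of $\psi_0$ in round $t$. The whitening map built from these moments lies in $\Phi$ and has zero loss, so $F_T=0$.

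The learner's map also lies in $\Phi$, since $\|\hat u\|_2\le\tau$ and $\tilde C\succeq\sigma I$. With $A=\Sigma_0^{1/2}\tilde C^{-1/2}$, its moment gap is

$$\big(A(u_t-\hat u),\ \sqrt\lambda\,A(C_t-\tilde C)A^\top\big).$$

The matrix $\tilde C$ is the Frobenius projection of $\hat C$ onto the convex set $\{C\succeq\sigma I\}$, which contains $C_t$. Thus $\|C_t-\tilde C\|_F\le\|C_t-\hat C\|_F$, and the gap has norm at most

$$R^2\Big\|\frac1w\sum_sZ_s^1(\psi_0)-m_t(\psi_0)\Big\|\le R^2(\epsilon_w+\kappa v_{t,w}).$$

By (13) and Lemma 1, the last inequality holds for all $(t,w)$ with probability at least $1-\delta/2$. Then (9) gives $\rho_t(\phi_t)\le14R^2e_t(a_0)$. Square, sum, and use Lemma 3(i) and $e_t(a_0)^2\le a_0$.

**Step 4: Theorem 2(b).** Write $L_t(\theta)$ for $L_t(\phi_\theta)$. Fix $(t,w)$ and a minimizer $\theta^*$ of $L_t$. Let $\theta_k$ and $\mathbf g_k$, $k\le nw$, be the iterates and gradients, and let $s(k)$ be the round used at step $k$. The conditional mean of $\mathbf g_k$ is $\nabla L_{s(k)}(\theta_k)$.

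Projected gradient descent with our step size satisfies $\sum_k\langle\mathbf g_k,\theta_k-\theta^*\rangle\le GD\sqrt{nw}$ [19]. The martingale differences $\langle\nabla L_{s(k)}(\theta_k)-\mathbf g_k,\theta_k-\theta^*\rangle$ are bounded by $2GD$. By Azuma's inequality and convexity, the average iterate $\bar\theta$ satisfies

$$L_t(\bar\theta)-L_t^*\le4GD\sqrt{\Lambda/(nw)}+2v_{t,w}$$

for all $(t,w)$, with probability at least $1-\delta/2$.

Let $g_t=\min_{\mathcal C_t}L_t-L_t^*$. Lemma 3(i) with $\kappa=1$ and the Cauchy–Schwarz inequality give

$$\sum_tg_t\lesssim(\alpha'T^2V_T)^{1/3}+\sqrt{\alpha'T\log T}.$$

Squaring (9) and using $\min_{\mathcal C_t}\rho_t\le\rho_t^*+\sqrt{g_t}$ in the cross term yields

$$L_t(\phi_t)-L_t^*\lesssim g_t+\rho_t^*e_t(a_0)+e_t(a_0)^2.$$

Apply Lemma 3(ii) with $a_0\lesssim\alpha'$ and $\sum_t(\rho_t^*)^2\lesssim T$. This gives the claimed bound plus $\sqrt{\alpha'TV_T}+\alpha'\log T$. These two terms are dominated by the claimed bound if $\alpha'V_T\le T$ and $\alpha'\log T\le T$. Otherwise the claimed bound exceeds $T$ and holds trivially. $\square$

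### A.3 Proof of Theorem 3

*Proof.* We draw the stream at random before play begins, in such a way that every realization respects the budgets. It then suffices to bound the average regret from below. Put $\alpha=p/N$ and $\tau=1/8$. Let $\eta\in(0,1/8]$ be a sufficiently small constant depending only on $\lambda$.

**The backbone.** Inputs are $(i,\xi)\in[p]\times\{\pm1\}^3$. For $\theta\in[-1,1]^p$, let

$$\psi_\theta(i,\xi)=\tau\Big(\theta_i\xi_1+\sqrt{2-\theta_i^2}\,\xi_2+\xi_3\Big).$$

Then $|\psi_\theta|\le3\tau$. The gradient in $\theta$ has at most one nonzero entry, of modulus at most $2\tau$. This gives the stated bounds on $H$ and $GD$.

For $c,\zeta\in[0,1/8]$, $\omega\in\{\pm1\}^p$ and $s\in\{\pm1\}$, let $P_{\omega,s}$ have density

$$1+s\big((c+\zeta)\xi_3-\zeta\omega_i\xi_1\big)$$

with respect to the uniform distribution. Under $P_{\omega,s}$ the index $i$ is uniform, and $\mathbb E[\xi_j\xi_k\mid i]=0$ for $j\ne k$. So $\psi_\theta$ has mean $s\tau u$ and variance $\tau^2(3-u^2)$, where

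$$u=u_\omega(\theta)=c+\zeta\big(1-\langle\theta,\omega\rangle/p\big)\in[c,c+2\zeta].$$

**Two streams.** Divide time into blocks of length $w$, the last possibly shorter. Draw an independent uniform $\omega$ for each block.

- The *plain stream* has $s=1$, $c=\eta\sqrt{F/T}$ and $\zeta^2=\eta^2\min\{1,\alpha/w\}$.
- The *flipped stream* has an independent uniform sign $s$ in each round, $c=0$ and $\zeta^2=\eta^2\min\{1,\sqrt{p/w}/N\}$.

Let $\mathcal I$ be the mutual information between the current $\omega$ and everything the learner has seen in a given round. If $Q_\omega$ is the law of one batch given $\omega$, then $\mathcal I\le w\max_\omega\mathrm{KL}(Q_\omega\|Q_0)$ for any fixed law $Q_0$.

For the plain stream, let $Q_0$ be the $N$-fold product of the density $1+(c+\zeta)\xi_3\ge3/4$. The $\chi^2$-divergence per sample is at most $4\zeta^2/3$. Hence $\mathcal I\le2wN\zeta^2\le p/8$.

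For the flipped stream, let $Q_0$ be uniform. With independent uniform signs $s$ and $s'$,

$$1+\chi^2(Q_\omega\|Q_0)=\mathbb E(1+2ss'\zeta^2)^N\le\cosh(2N\zeta^2)\le\exp(2N^2\zeta^4).$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, we get $\mathcal I\le2wN^2\zeta^4\le p/8$.

Let $\theta_t$ be the backbone parameter of the output. For any fixed $\theta$ we have $\mathbb E\exp(y\langle\theta,\omega\rangle)\le\exp(y^2p/2)$. The variational formula then gives $\mathbb E\langle\theta_t,\omega\rangle\le\sqrt{2p\mathcal I}\le p/2$. Thus $\mathbb E\,u_\omega(\theta_t)\ge c+\zeta/2$, and in every round

$$\mathbb E\big[u_\omega(\theta_t)^2-c^2\big]\ge c\zeta+\zeta^2/4.\tag{11}$$

We always take $w=\min\{T,\lceil w_0\rceil\}$ for a number $w_0>0$ chosen below. Either there is a single block, or $w\ge w_0$ and there are at most $T/w_0$ block changes. In both cases,

$$1/w\ge\tfrac12\min\big\{1,\max\{1/T,1/w_0\}\big\}.\tag{12}$$

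**Part (a).** Let $\Phi=\{A\psi_\theta+b:|A-1|\le1/4,\ |b|\le1/4\}$, with $\mu_0=-1/4$ and $\Sigma_0=(3\tau/4)^2(3-c^2)$. Assumptions 1 and 2 hold with $\kappa\lesssim1$. On the plain stream,

$$L_t=(A\tau u+b+1/4)^2+\lambda\big(A^2\tau^2(3-u^2)-\Sigma_0\big)^2\ge(3\tau/4)^2u^2.$$

The minimum is $(3\tau/4)^2c^2$, attained at $(\theta,A,b)=(\omega,3/4,-1/4)$. Hence $F_T\le F$. By (11), the expected regret is $\gtrsim T(c\zeta+\zeta^2)$.

The loss is Lipschitz in $u$, so each block change contributes $\lesssim\zeta$ to $V_T$. Choose $w_0=(T\sqrt\alpha/V)^{2/3}$. Then $V_T\lesssim\eta T\sqrt\alpha\,w_0^{-3/2}=\eta V$, so $V_T\le V$ for small $\eta$. By (12), $T\zeta^2\gtrsim\underline{\mathcal E}(\alpha)$. Since $Tc\zeta=\eta\sqrt{F\cdot T\zeta^2}$, part (a) follows.

**Part (b).** Use the blocks and the value of $\zeta$ from part (a), with $p=1$. The input is now a single sign $\xi$ with mean $\omega\zeta$. Take $\Psi=\{\psi_0\}$ with $\psi_0=\tau\xi$, and let $\mathcal G=[-2,2]\times[-1/4,1/4]$, $\mu_0=0$ and $\Sigma_0=\tau^2$. Assumption 3 holds with $\sigma=\tau^2/2$. The two possible losses are

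$$L^\pm=(b\pm A\tau\zeta)^2+\lambda\tau^4\big(A^2(1-\zeta^2)-1\big)^2.$$

They differ by $\lesssim\zeta$, so $V_T\le V$ as before. We also have $L^++L^-\gtrsim\zeta^2$ everywhere. This follows from the first terms if $A^2\ge1/2$, and from the second terms otherwise.

The two laws of a block have relative entropy at most $3wN\zeta^2\le3/64$. By Pinsker's inequality, their total variation distance is below $1/2$. The expected loss in each round is therefore at least $\frac14\inf(L^++L^-)$. The expected regret is $\gtrsim T\zeta^2\gtrsim\underline{\mathcal E}(1/N)$.

**Part (c).** Let $\Phi=\{\psi_\theta\}$, $\mu_0=0$ and $\Sigma_0=3\tau^2$. Then

$$L_t=\tau^2u^2+\lambda\tau^4u^4.$$

This loss is convex in $\theta$ and does not depend on $s$. Its minimum is $\lesssim c^2$, so $F_T\le F$ for small $\eta$. Each block change contributes $\lesssim c\zeta+\zeta^2$ to $V_T$, and sign changes contribute nothing. By (11), the expected regret is $\gtrsim T(c\zeta+\zeta^2)$.

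For the plain stream, take $w_0=\max\{(\alpha FT/V^2)^{1/3},\sqrt{\alpha T/V}\}$. Then

$$w_0V\le\sqrt{\alpha FT/w_0}+\alpha T/w_0\le2w_0V.$$

The right inequality gives $V_T\lesssim\eta^2V$, so the budget holds for small $\eta$. The left inequality and (12) give expected regret $\gtrsim\min\{T,\alpha T+\sqrt{\alpha TF},X\}$, where

$$X=(\alpha FTV)^{1/3}+\sqrt{\alpha TV}+\sqrt{\alpha F}+\alpha.$$

For the flipped stream, take $w_0=(T\sqrt p/(NV))^{2/3}$. Again $V_T\lesssim\eta^2V$. By (12), the expected regret is $\gtrsim\min\{T,T\sqrt p/N,Y\}$, where

$$Y=(\alpha T^2V/N)^{1/3}+\sqrt{\alpha T/N}.$$

The third entry of $\underline{\mathcal R}(\alpha)$ is at most $X+Y$. If $V\le T\sqrt p/N$, then $Y\le2T\sqrt p/N$, and the larger of the two lower bounds proves (c). Otherwise $V\ge T/N$. Together with $\alpha\ge1/N$, this gives $Y\le2\sqrt{\alpha TV}\le2X$, and the plain stream suffices. $\square$

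*Proof of Remark 2.* Use the class of part (c) and the flipped stream with $N=1$, but set $w=T$ and $\zeta=1/8$. Then $V_T=F_T=0$. The law $Q_\omega$ is uniform for every $\omega$, so $\mathcal I=0$. By (11), the expected regret is $\gtrsim T$. $\square$

### A.4 Technical Lemmas

**Lemma 2 (Concentration on the square-root scale).** *Fix $\phi$, $t$, $w$ and $x\ge1$. For either score, $|\hat\rho_{t,w}(\phi)-\bar\rho_{t,w}(\phi)|\le8\sqrt{\nu x/w}$ with probability at least $1-2\exp(-x)$. The same holds for the training scores.*

*Proof.* Put $q=\sqrt{\nu x/w}$. Let $\bar h$ be an average of $M$ independent vectors of norm at most $B$. Then $\mathbb E\|\bar h-\mathbb E\bar h\|\le B/\sqrt M$, and McDiarmid's inequality gives

$$\Pr\Big(\|\bar h-\mathbb E\bar h\|>B/\sqrt M+y\Big)\le\exp\Big(-\frac{My^2}{2B^2}\Big).\tag{13}$$

Taking $M=nw$ and $y=\sqrt2\,q$ proves the claim for the pooled score.

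For the cross score, consider one round $s$. Let $\xi=Z_s^3-m_s$ and $\xi'=Z_s^4-m_s$, and write

$$Y_s=\langle Z_s^3,Z_s^4\rangle-L_s=\langle m_s,\xi\rangle+\langle m_s+\xi,\xi'\rangle.$$

Hoeffding's lemma gives $\mathbb E\exp\langle y,\xi\rangle\le\exp(\nu\|y\|^2/2)$ for every vector $y$, and likewise for $\xi'$.

By (13) with $M=n$, we have $\|\xi\|\le\sqrt\nu+U$, where $U\ge0$ and $U^2/(2\nu)$ is stochastically dominated by a standard exponential variable. Therefore

$$\mathbb E\exp\big(\|\xi\|^2/(8\nu)\big)\le2\exp(1/4)\le\exp(1).$$

Let $|\eta|\le1/(4\nu)$. Integrating over $\xi'$, and then applying the Cauchy–Schwarz and Jensen inequalities, we find

$$\begin{aligned}\mathbb E\exp(\eta Y_s)&\le\exp(\eta^2\nu L_s)\ \mathbb E\exp\big(\eta\langle m_s,\xi\rangle+\eta^2\nu\|\xi\|^2\big)\\&\le\exp(2\eta^2\nu L_s)\,\big(\mathbb E\exp(2\eta^2\nu\|\xi\|^2)\big)^{1/2}\le\exp\big(8\eta^2\nu(L_s+\nu)\big).\end{aligned}$$

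Abbreviate the score and its window target by $\hat\rho$ and $\bar\rho$. The rounds are independent. For $0<\eta\le1/(4\nu)$, Chernoff's bound thus gives

$$\Big|\frac1w\sum_sY_s\Big|\le8\eta\nu\bar\rho^2+\frac x{\eta w}$$

with probability at least $1-2\exp(-x)$. Choose $\eta=\min\{1/(4\nu),\sqrt{x/(8\nu w\bar\rho^2)}\}$. Taking the positive part in (2) cannot increase the error, so

$$|\hat\rho^2-\bar\rho^2|\le6\bar\rho q+4q^2.$$

Let $z=|\hat\rho-\bar\rho|$. Since $\hat\rho+\bar\rho\ge\max\{\bar\rho,z\}$, the left side is at least $\frac34z\bar\rho+\frac14z^2$. This forces $z\le8q$. $\square$

**Lemma 3 (Summation).** *Let $a>0$ and $e_t=e_t(a)$.*

*(i) If $\beta_{t,w}=\kappa v_{t,w}$ for some $\kappa>0$, then*

$$\sum_te_t^2\lesssim(a\kappa V_T)^{2/3}T^{1/3}+a\log T.$$

*(ii) If $\beta_{t,w}=\min\{\sqrt{v_{t,w}},v_{t,w}/\rho_t^*\}$ and $S=\sum_t(\rho_t^*)^2$, then*

$$\sum_t(\rho_t^*e_t+e_t^2)\lesssim(aSTV_T)^{1/3}+\sqrt{aTV_T}+\sqrt{aS\log T}+a\log T.$$

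*Proof.* Write $w_t=w_t(a)$, so that $e_t^2\le a/w_t$ by (8).

Rounds with $2w_t>t$ have $e_t^2\le2a/t$. They contribute $\lesssim a\log T$ to $\sum e_t^2$ and $\lesssim\sqrt{aS\log T}$ to $\sum\rho_t^*e_t$. If $V_T=0$, every round is of this kind.

In each remaining round, the maximality of $w_t$ gives

$$\beta_{t,2w_t}>\sqrt{a/(2w_t)}\ge e_t/\sqrt2.\tag{14}$$

Fix a threshold $w_0>0$. Rounds with $w_t>w_0$ contribute at most $aT/w_0$ to $\sum e_t^2$, and at most $\sqrt{aST/w_0}$ to $\sum\rho_t^*e_t$. We group the other rounds by the value $w$ of $w_t$. Each increment of $V_T$ lies in fewer than $2w$ windows of length $2w$, so

$$\sum_{t\ge2w}v_{t,2w}\le2wV_T.\tag{15}$$

(i) By (14), $e_t^2\le\sqrt2\,\kappa v_{t,2w}\sqrt{a/w}$ in the group with value $w$. By (15), this group contributes $\lesssim\kappa V_T\sqrt{aw}$. Summing over dyadic $w\le w_0$, the remaining rounds contribute in total

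$$\lesssim\kappa V_T\sqrt{aw_0}+aT/w_0.$$

Take $w_0=(T\sqrt a/(\kappa V_T))^{2/3}$.

(ii) By (14), $e_t^2\le2v_{t,2w}$ and $\rho_t^*e_t\le\sqrt2\,v_{t,2w}$ in the group with value $w$. By (15), this group contributes at most $8wV_T$. The remaining rounds therefore contribute at most

$$16w_0V_T+\sqrt{aST/w_0}+aT/w_0.$$

Take $w_0=\max\{(aST/V_T^2)^{1/3},\sqrt{aT/V_T}\}$. $\square$
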